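# A Short Proof of Submodularity for Load Sharing Models with Concave Dose Response

Claude

*Autonomous unpublished manuscript*

## Abstract

Load sharing models describe how a healthcare associated infection spreads. Pathogen moves along the edges of a temporal contact network, and people become infected, independently given the current loads, according to a dose response function. Jang et al. (2023) proved that if this function is concave, then the expected number of infections in a fixed group of people is a monotone, submodular function of the source set. Their proof couples four outbreaks.

We give a short, self-contained proof of the same theorem that uses no coupling and no calculus. We give every infection trial its own external dose and condition on the first trial. The marginal effect of extra dose is then either a product or a weighted average, and in both cases it is visibly nonincreasing. The proof covers every concave dose response function, whether sources start with a fixed extra load or are declared infected.

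## Introduction

The pathogens behind healthcare associated infections (HAIs) accumulate on hands and surfaces, so a patient's risk depends on a dose collected along many routes. *Load sharing* models (Plipat et al. 2013; Jang et al. 2019) track this dose explicitly. Jang et al. (2023) used such a model to search for the sources of a hospital outbreak. The approximation guarantees of their algorithms rest on one structural result, their Theorem 2, which answers the following question affirmatively.

> **SUBMODULARITY OF EXPECTED INFECTIONS (informal)**
> Given a load sharing model with a concave dose response function, does one more source add fewer expected infections, or at most as many, when the source set is larger?

Their proof adapts the coupling method of Mossel and Roch (2010). For $S\subseteq Q$ and $u\notin Q$, it runs the outbreaks from $S$, $S+u$, $Q$ and $Q+u$ on one probability space and shows by induction over time that the loads are submodular. Such a proof has to construct a joint law, check that each outbreak has the right marginal law, and maintain inequalities among four load vectors. We show that all three tasks can be dropped.

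This paper makes the following contributions:

- **A direct proof:** We prove the theorem for every concave dose response function (Theorem 1). The core is one conditioning identity and two differences of it (Lemma 1). No outside result is used.
- **Seeding conventions:** The same lemma covers sources that are declared infected, and infections that last several steps (Corollary 1).
- **No live edge shortcut:** A four-person example with a truncated linear response confirms that the live edge technique cannot prove the theorem (Proposition 1).

The Technical Appendix contains complete proofs.

## Background

### Load sharing model

Let $\mathcal G=(G_0,\dots,G_{T-1})$ be a temporal network of people and locations, and let $P_t$ be the set of people present at time $t$. The nonnegative vector $\mathbf L(t)$ records the load $L_y(t)$ of every node $y$ that ever appears. It evolves by

$$\mathbf L(t+1)=\mathbf M(t)\,\mathbf L(t)+q\,\mathbf I(t). \tag{1}$$

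Here $q>0$ is the shedding parameter, and the fixed matrix $\mathbf M(t)$ accounts for die-off and transfer. Jang et al. (2023) write this matrix as $\mathbf B(t)+\mathbf D(t)$, and their parameter restrictions make its entries nonnegative. We use nothing else about it, so nodes may arrive and leave.

Each person $y\in P_t$ undergoes a *trial* $(y,t)$, which succeeds with probability $p(L_y(t))$. The map $p:\mathbb R_+\to[0,1]$ is the *dose response function*, where $\mathbb R_+=[0,\infty)$. Given the past, the trials at time $t$ are independent. If trial $(y,t)$ succeeds, then $y$ is infected at time $t+1$ and $I_y(t)=1$. All other entries of $\mathbf I(t)$ are $0$.

Loads start from a fixed nonnegative vector, such as zero. In addition, each source $u\in S$ adds a fixed nonnegative amount to its own load at a fixed time. The main text of Jang et al. (2023) does not specify how a source starts an outbreak, so Corollary 1 treats the other natural convention.

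## Problem Formulation

Fix integers $0\le\tau_1<\tau_2<T$. Source sets are subsets of $\bigcup_{t\le\tau_1}P_t$. Let $Pos$ be the set of observed cases, $Neg$ the set of remaining people, and $Neg_t$ the set of people in $P_t$ who are not observed cases at time $t$.

Let $\alpha(v,S)$ be the probability that, with source set $S$, person $v$ is infected at some time in a prescribed set $W$. Our proof works for every $W$, so $W$ may be the whole horizon, the observation window $[\tau_2,T-1]$, or the single step $t$ in the case of $f_t$ below. The functions of interest are

$$g(S)=\sum_{v\in Pos}\alpha(v,S),\qquad f(S)=\sum_{v\in Neg}\alpha(v,S),\qquad f_t(S)=\sum_{v\in Neg_t}\alpha(v,S).$$

A set function $h$ is *monotone and submodular* if

$$h(S+u)-h(S)\ \ge\ h(Q+u)-h(Q)\ \ge\ 0\qquad\text{whenever } S\subseteq Q,\ u\notin Q.$$

## Methods

### Diminishing returns in a dose cascade

A *dose cascade* consists of trials $1,\dots,N$, concave functions $p_1,\dots,p_N:\mathbb R_+\to[0,1]$, and weights $w_{ij}\ge0$ for $i<j$. Given an input $x\in\mathbb R_+^N$, the outcomes $X_j\in\{0,1\}$ are drawn in order, with

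$$\text{Prob}[X_j=1\mid X_1,\dots,X_{j-1}]=p_j\Big(x_j+\sum_{i<j}w_{ij}X_i\Big). \tag{2}$$

For a function $F$ on $\mathbb R_+^N$, write $\Delta_aF(x)=F(x+a)-F(x)$. We say that $F$ has *diminishing returns* if, for every $a\in\mathbb R_+^N$, the function $\Delta_aF$ is nonnegative and nonincreasing in each coordinate.

The point of giving each trial its own input is that it separates the variables. The chance that trial 1 succeeds depends only on $x_1$. Once its outcome is known, the rest of the cascade depends only on the other inputs, which a success merely translates. Induction on $N$ then gives the following lemma.

**Lemma 1.** *In every dose cascade, the function $F(x)=\mathrm{Prob}[X_N=1]$ has diminishing returns.*

### Submodularity of expected infections

Recurrence (1) is linear, so the trials of a load sharing model form a dose cascade, and adding a source adds a fixed nonnegative vector to the input. One extra trial at the end records whether a given person was infected. Lemma 1 therefore yields Theorem 2 of Jang et al. (2023).

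**Theorem 1.** *Let $0\le\tau_1<\tau_2<T$ be integers. In every load sharing model with a concave dose response function $p:\mathbb R_+\to[0,1]$, the functions $g$, $f$, and $f_t$ for $t\in[\tau_2,T-1]$ are monotone and submodular.*

We do not assume that $p$ is continuous or that $p(0)=0$. Further recording trials handle other ways of starting and sustaining an infection.

**Corollary 1.** *Theorem 1 remains true under either or both of the following changes, where a person sheds at each step of being infected.*

1. *Each source is declared infected at prescribed times, whatever its load.*
2. *For a fixed $1\le r\le\infty$, each successful trial makes the person infected for the next $r$ steps, with trials continuing meanwhile.*

### Limits of the live edge technique

One might hope for an even shorter proof by live edges (Kempe, Kleinberg, and Tardos 2003). Such a proof gives a random set $R$, consisting of the nodes that can reach $v$, whose law does not depend on $S$ and which satisfies $\alpha(v,S)=\text{Prob}[R\cap S\ne\emptyset]$. Jang et al. (2023) remark that this technique does not seem to apply. The known obstruction for threshold models (Kempe, Kleinberg, and Tardos 2015) carries over and confirms their remark.

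**Proposition 1.** *There is a load sharing model with $p(z)=\min(z,1)$ and a person $v$ for which no such random set $R$ exists.*

## Related Works

**Coupling Proofs:** Mossel and Roch (2010) proved submodularity for threshold models with monotone, submodular activation functions on arbitrary graphs. They grow four coupled processes in stages and reflect the thresholds in the last stage. Jang et al. (2023) brought coupling to load sharing models, and our account of their proof follows the description in their main text. A dose cascade is essentially an acyclic threshold model, so Theorem 1 could also be derived from the Mossel–Roch theorem. That would leave the work to their coupling. The unrolling of a process over time into an acyclic one appears in Kempe, Kleinberg, and Tardos (2003).

**Proofs without Coupling:** The closest argument is that of Chen et al. (2022), who treat acyclic threshold models and differences of all orders. They also condition on the first step, but they expose a whole layer of nodes, whose activation probabilities share variables. This requires a composition theorem, which they prove by passing to multilinear extensions, expanding derivatives over set partitions, and integrating back. Ressel (2023) gave a shorter and more general proof of that theorem, as reported by Chen (2026). Chen (2026) extended the result to graphs with cycles, using Möbius inversion, signed triggering sets, and a decision tree partition. These results are broader than ours. For Theorem 1, exposing one trial that has its own input removes the need for any composition theorem, and even for the product rule.

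**Diminishing Returns on Vectors:** Demaine et al. (2014) gave each node of a threshold model an external input and obtained diminishing returns by reduction to the Mossel–Roch theorem. We use such inputs to strengthen the induction hypothesis instead. The property itself is known as monotone DR-submodularity (Bian, Buhmann, and Krause 2020) or increasing directional concavity. Propagating it through the steps of a Markov process goes back to Shaked and Shanthikumar (1990).

## Conclusion

For concave dose response, the submodularity of expected infections in the load sharing model follows from conditioning on one trial at a time. Beyond the independent trials that define the model, the proof needs only that loads add up with nonnegative coefficients and that the increments of $p$ are nonnegative and nonincreasing. The theorem is due to Jang et al. (2023), and our contribution is the shorter proof.

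## Technical Appendix

### Proof of Lemma 1

Write $p=p_1$. Its increments $\Delta_sp$ are nonincreasing by concavity. They are nonnegative, since a negative increment, repeated, would drive $p$ below $0$. This settles $N=1$.

For $N>1$, write the input as $(z,x)$ with $z\in\mathbb R_+$ and $x\in\mathbb R_+^{N-1}$, and let $w=(w_{12},\dots,w_{1N})$. Let $G$ be the corresponding function for the cascade of trials $2,\dots,N$. By induction, $G$ has diminishing returns. Conditioning on $X_1$ gives

$$F(z,x)=(1-p(z))\,G(x)+p(z)\,G(x+w).$$

Hence, for $s\in\mathbb R_+$ and $a\in\mathbb R_+^{N-1}$,

$$\Delta_{(s,0)}F(z,x)=\Delta_sp(z)\cdot\Delta_wG(x), \tag{3}$$

$$\Delta_{(0,a)}F(z,x)=(1-p(z))\,\Delta_aG(x)+p(z)\,\Delta_aG(x+w). \tag{4}$$

Expression (3) is a product of two nonnegative, nonincreasing functions. Expression (4) is a weighted average of two nonnegative, nonincreasing functions of $x$, and raising $z$ moves weight to the smaller one, $\Delta_aG(x+w)$. So both expressions are nonnegative and nonincreasing in $(z,x)$. The same then holds for

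$$\Delta_{(s,a)}F(z,x)=\Delta_{(s,0)}F(z,x)+\Delta_{(0,a)}F(z+s,x). \qquad\blacksquare$$

### Proof of Theorem 1

Fix a person $v$. List the trials in order of time, breaking ties arbitrarily, and let $X_j$ be the outcome of trial $j$. Unrolling (1), the load at trial $j=(y,t)$ is

$$L_y(t)=x_j(S)+\sum_{i<j}w_{ij}X_i .$$

Here $x_j(S)$ is the load that $y$ would carry at time $t$ if no trial succeeded. For $i=(y',t')$ with $t'<t$, the weight is $w_{ij}=q\,[\mathbf M(t-1)\cdots\mathbf M(t'+1)]_{y,y'}\ge0$, an empty product being the identity. For $t'=t$ it is $0$. Simultaneous trials are independent given the past, so (2) holds with $p_j=p$.

Append a last trial with the concave response $\min(z,1)$ and input $0$. Give it weight $1$ from each trial $(v,t)$ with $t+1\in W$, and weight $0$ from all others. It succeeds exactly when $v$ is infected at some time in $W$. Thus $\alpha(v,S)=F(x(S))$ for a dose cascade that does not depend on $S$.

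Since (1) is linear with nonnegative coefficients, $x(S)=x(\emptyset)+\sum_{u\in S}a_u$ for fixed vectors $a_u\ge0$. For $S\subseteq Q$ and $u\notin Q$ we have $x(S)\le x(Q)$, so Lemma 1 gives

$$\alpha(v,S+u)-\alpha(v,S)=\Delta_{a_u}F(x(S))\ \ge\ \Delta_{a_u}F(x(Q))=\alpha(v,Q+u)-\alpha(v,Q)\ \ge\ 0 .$$

Summing over $v$ in $Pos$, $Neg$, or $Neg_t$ proves the theorem. $\blacksquare$

### Proof of Corollary 1

Take $r=1$ if the second change is not made. For each person $y$ and time $t$, insert a *status trial* with response $\min(z,1)$, after the original trials of earlier times and before those of time $t$. It receives weight $1$ from each original trial $(y,t')$ with $t-r\le t'<t$. Its input is $1$ if $y\in S$ and $y$ is declared infected at time $t$, and $0$ otherwise.

The dose of this trial is an integer, so the trial succeeds exactly when $y$ is infected at time $t$. Let the weights that represent shedding, and the weights into the last trial, now come from the status trials. This is again a dose cascade that does not depend on $S$, with input of the form $x(\emptyset)+\sum_{u\in S}a_u$ and $a_u\ge0$. The last display in the proof of Theorem 1 applies unchanged. $\blacksquare$

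### Proof of Proposition 1

Let three candidate sources $u_1,u_2,u_3$ each meet $v$ at time $0$. Let the die-off parameter and all transfer fractions be $1/4$. Sources start with load $2$, and everyone else starts with load $0$. For $S\subseteq\{u_1,u_2,u_3\}$, trial $(v,0)$ fails and $L_v(1)=|S|/2$. With $W=\{2\}$ we get $\alpha(v,S)=\min(|S|/2,1)$.

If $R$ existed, the three events $\{u_i\in R\}$ would each have probability $1/2$, and the union of any two would have probability $1$. Their pairwise intersections would then have probability $0$, so the union of all three would have probability $3/2$, a contradiction. $\blacksquare$
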